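# Short Decision Lists Are NP-Hard to Learn from Few Examples with Threshold or Tree Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alekhnovich, Braverman, Feldman, Klivans and Pitassi proved hardness results for properly learning decision trees and intersections of two halfspaces. Just below these classes lie decision lists, single halfspaces and trees of constant rank, which are properly learnable in polynomial time. We show that hardness persists there as a lower bound on the number of examples, and we determine the exponent.

Our bounds assume NP ≠ RP. They apply to polynomial-time learners whose hypothesis is any Boolean function of constantly many constant-degree polynomial threshold functions and polynomial-size decision trees. For every $\gamma>0$:

- No such learner learns length-$k$ decision lists, or halfspaces with $k$ nonzero weights, from $\mathrm{poly}(k,1/\epsilon)\,n^{1-\gamma}$ noise-free examples or with $\mathrm{poly}(k)\,n^{1-\gamma}$ mistakes. For these hypotheses, this answers Blum's question on attribute-efficient learning in the negative.
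- For each fixed $r$, no such learner learns decision trees of size $s$ and rank $r$ from $\mathrm{poly}(s,1/\epsilon)\,n^{r-\gamma}$ examples. The Ehrenfeucht–Haussler algorithm needs only $O(n^r\log n/\epsilon)$, so the exponent is optimal.

The proof combines an extractor-based reduction, a pebble game, and an extremal argument that fixes the signs of several polynomials at once.

## 1 Introduction

Alekhnovich et al. [ABFKP05] showed that an intersection of two halfspaces cannot be learned in polynomial time by an intersection of constantly many halfspaces, unless NP = RP. Under a stronger assumption they ruled out polynomial-time proper learning of decision trees. They also rederived the algorithm of Ehrenfeucht and Haussler [EH89], which learns size-$s$ trees from $n^{O(\log s)}/\epsilon$ examples. The exponent comes from the rank of the tree, which is at most $\log s$.

We ask how far these results can be pushed. As lower bounds on time, they cannot extend to one halfspace or to trees of constant rank, since both classes are learnable in polynomial time. The algorithms for these classes are wasteful, however. On a tree of size $s$ and rank $r$, the algorithm of [EH89] asks for about $n^r/\epsilon$ examples, although $O(s\log n/\epsilon)$ suffice for exhaustive search. We prove that, unless NP = RP, this waste is unavoidable for polynomial-time proper learners and for a much wider class of hypotheses.

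### 1.1 Previous Work

A tree of rank one is a decision list. Blum [Blu90] asked whether length-$k$ decision lists can be learned *attribute-efficiently*: in polynomial time, with $\mathrm{poly}(k,\log n)$ examples or mistakes. Winnow [Lit88] makes $2^{O(k)}\log n$ mistakes. Dhagat and Hellerstein [DH94] handled lists with constantly many alternations. Klivans and Servedio [KS06] ran Winnow over low-degree monomials to get $2^{\tilde O(k^{1/3})}\log n$ mistakes in time $n^{\tilde O(k^{1/3})}$, and this tradeoff was refined in [STT12].

The negative results known to us are of four kinds.

- Weight lower bounds for polynomial threshold functions [Bei94, STT12] limit the Winnow analysis. They do not apply to other algorithms that output the same hypotheses.
- The shortest consistent list [HJLT96] and the sparsest consistent halfspace [AK98] are hard to approximate within almost-polynomial factors, under quasipolynomial-time assumptions. Such results do not bound the sample size of a learner that, like Winnow, outputs dense hypotheses.
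- Gaps between efficient and unrestricted sample complexity follow from cryptographic assumptions [DGR99, Ser00] and from the hardness of NP [BKST25], for classes built for the purpose. Servedio's constructions [Ser00] are closest to our subject and allow arbitrary hypotheses, but they left the case of short ordinary decision lists open [KS06]. Daniely, Linial and Shalev-Shwartz [DLS13] obtained a gap for agnostic learning of halfspaces from an average-case assumption.
- Fitting noisy data is hard for halfspaces [ABSS97] and for constant-degree threshold functions [BGS18]. The noise rates there are too large to give polynomial sample bounds.

For decision trees of unrestricted rank, later lower bounds on time and hypothesis size appear in [KST24a, KST24b].

### 1.2 Our Results

Let $\mathcal H_d$ be the class of functions $G(h_1,\dots,h_d)$ on $\{0,1\}^n$, where $G$ is any Boolean function and each $h_j$ is one of the following:

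- a polynomial threshold function (PTF) of degree at most $d$, with unrestricted weights;
- a decision tree with at most $n^d$ leaves.

For suitable $d$, this class contains the hypotheses of Winnow and Perceptron over constant-degree monomials. It also contains the intersections of halfspaces and small neural networks of [ABFKP05, Section 6].

#### 1.2.1 Hardness for Decision Trees of Constant Rank

**Theorem 1** *Fix integers $r,d\ge1$ and a real $\gamma>0$. Unless NP = RP, no polynomial-time algorithm PAC learns decision trees of size $s$ and rank $r$ by $\mathcal H_d$ from $\mathrm{poly}(s,1/\epsilon)\,n^{r-\gamma}$ examples. This holds even if the algorithm need only work when $s,1/\epsilon\le n^\gamma$.*

The running time may be any polynomial, in particular one far larger than that of [EH89]. Letting $r$ and $d$ be large constants also shows, as a by-product, that NP ≠ RP suffices in Theorem 3 of [ABFKP05].

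#### 1.2.2 Hardness for Decision Lists and Halfspaces

**Corollary 2** *Fix $d\ge1$ and $\gamma>0$, and assume NP ≠ RP. No polynomial-time algorithm with hypotheses in $\mathcal H_d$ learns length-$k$ decision lists from $\mathrm{poly}(k,1/\epsilon)\,n^{1-\gamma}$ examples, or online with $\mathrm{poly}(k)\,n^{1-\gamma}$ mistakes. The same holds for halfspaces with $k$ nonzero weights.*

#### 1.2.3 The Underlying Gap

**Theorem 3** *Fix $r,d\ge1$ and $0<\delta<1$. A randomized polynomial-time algorithm maps a 3-CNF $\varphi$ to an explicitly listed distribution $\mathcal D$ on $\{0,1\}^n\times\{0,1\}$ such that, with probability at least $9/10$:*

- *if $\varphi$ is satisfiable, some tree of rank at most $r$ and size at most $n^\delta$ has error at most $n^{-r+\delta}$ on $\mathcal D$;*
- *if $\varphi$ is unsatisfiable, every $h\in\mathcal H_d$ has error at least $n^{-\delta}$ on $\mathcal D$.*

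### 1.3 Our Approach

A learner that draws $m$ examples cannot notice noise of rate $o(1/m)$. Kearns and Li [KL93] used this observation to build noise-tolerant learners. We use its contrapositive to deduce Theorem 1 from Theorem 3.

We first turn $\varphi$ into a system of *demands* of the form "if you use $v$, you must also use a member of $A$." We encode assignments with an extractor, following Umans's use of dispersers [Uma99]. We take a conjunction over hash functions, as Marx did for monotone circuits ([Mar13]; see also [GLRZ26]). We then compose the system with itself, as in [ABMP01].

In each example, a few nodes are *decoys* that display arbitrary values, and the nodes they demand display the label. A list that respects the demands meets a truthful node before any decoy.

To defeat a threshold hypothesis, we set the decoys to maximize the absolute value of the product of its polynomials. The truthful nodes can then be switched on without changing any sign. For one polynomial, this step is related to Beigel's argument [Bei94].

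The main difficulty is that a hypothesis can concentrate its errors on rare, correlated tuples of decoys. We avoid those tuples using a pebble game of the kind that characterizes Resolution width [AD08].

## 2 Preliminaries

### 2.1 Learning Models

A PAC learner receives $n$, a size bound $s$, an accuracy $\epsilon$, and independent examples from an arbitrary distribution, labelled by the target. With probability at least $2/3$ it must output a hypothesis of error at most $\epsilon$. Polynomial time means $\mathrm{poly}(n,s,1/\epsilon)$. Hypotheses in $\mathcal H_d$ are written out explicitly.

The size of a tree is its number of leaves. A leaf has rank 0. A node whose subtrees have ranks $r_0,r_1$ has rank $\max(r_0,r_1)$ if $r_0\ne r_1$, and rank $r_0+1$ otherwise. Replacing the leaves of a decision list by trees of rank at most $r-1$ gives a tree of rank at most $r$.

A tree of rank $r$ is a decision list over conjunctions of $r$ literals [Blu92]. Giving these conjunctions geometrically decreasing weights shows that it is a PTF of degree $r$.

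We write $\mathcal P_d$ for the subclass of $\mathcal H_d$ in which every $h_j$ is a PTF. Throughout, $\varphi$ has $N$ variables and at most $N$ clauses, and by padding $N$ is sufficiently large.

### 2.2 Extractors

**Theorem 4** [GUV09] *For integers $\ell\ge2\mu\ge2$ and $\epsilon>0$, there is a function*
$$\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^{O(\log(\ell/\epsilon))}\to\{0,1\}^\mu,$$
*computable in polynomial time, with the following property. If $U$ is uniform on a set of at least $2^{2\mu}$ strings and $Y$ is an independent uniform seed, then $\mathrm{Ext}(U,Y)$ is within statistical distance $\epsilon$ of uniform.*

### 2.3 Demand Systems

**Definition 5** A *demand system* consists of a linearly ordered set of nodes, a root node, and a list of *demands* $(v,A)$. In each demand, $A$ is a set of at most two nodes that precede $v$, and it may be empty. We say that $v$ demands $A$. A set $S$ of nodes is *closed* if it contains the root and intersects every set demanded by a member of $S$.

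## 3 From Satisfiability to Demand Systems

The second part of the next lemma lets us fix a set $Z$ of nodes first and decide later which exits to avoid. The pebble game depends on this order.

**Lemma 6** *There is an absolute constant $a\ge1$ with the following property. Let $q\le N\le M\le H$, where $M\le2^{N/2}$ is a power of two. In time $H^{O(1)}$ one can build from $\varphi$ a demand system with at most $H^a$ nodes and demands. It has $M$ special nodes $\mathrm{exit}_1,\dots,\mathrm{exit}_M$, which make no demands, and it satisfies the following.*

1. *If $\varphi$ is satisfiable, some closed set contains at most $N^a$ exits.*
2. *Suppose $\varphi$ is unsatisfiable. Let $\mathcal F$ be a family of at most $H$ subsets of $[M]$, each of size at most $M/(4q)$. Then there is a set $Z$ of non-exit nodes, containing the root, with this property. For every $v\in Z$ and every union $L$ of at most $q$ members of $\mathcal F$, the node $v$ demands a subset of $Z\cup\{\mathrm{exit}_w\}$ for some $w\notin L$.*

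**Proof:** For a binary string $u$ of length at most $N$, let $\bar u<2^{N+1}$ be the integer with binary expansion $1u$. Apply Theorem 4 with $\ell=N+1$, $\mu=\log M$ and error $1/(4q)$. Let $\Gamma(u)\subseteq[M]$ be the set of values $\mathrm{Ext}(\bar u,y)$ over all seeds $y$. Then $|\Gamma(u)|\le N^{O(1)}$.

For $0\le i\le N$, build a circuit $C_i$ of size $H^{O(1)}$ on inputs $u\in\{0,1\}^i$. Its gates are the two constants, all literals, and binary AND and OR gates. For $i<N$, it has a gate $e_{\beta,w}$ computing "$w\notin\Gamma(u\beta)$" for each $\beta\in\{0,1\}$ and $w\in[M]$. The circuit $C_N$ has a gate computing $\varphi$.

A *cell of level $i$* is a triple $\kappa=(p,i,\rho)$, where $p$ is one of the first $H^8$ odd primes and $\rho\in\mathbb Z_p$. A string $u$ *lies in* $\kappa$ if $|u|=i$ and $\bar u\equiv\rho\pmod p$. For $i\ge1$, put $\kappa_\beta=(p,i-1,(\rho-\beta)/2)$, with division in $\mathbb Z_p$. Thus $u\beta$ lies in $\kappa$ exactly when $u$ lies in $\kappa_\beta$.

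Besides the root and the exits, there is a node $[\kappa,g]$ for each cell $\kappa$ of level $i$ and each gate $g$ of $C_i$. If $i\ge1$ and $g$ is a literal or the constant 1, there are also nodes $[\kappa,g,0]$ and $[\kappa,g,1]$. The demands are as follows.

- (a) For each $p$, the root demands $\{[(p,N,\rho),\varphi]:\rho\in\mathbb Z_p\}$.
- (b) The node $[\kappa,g\wedge g']$ demands $\{[\kappa,g]\}$ and also $\{[\kappa,g']\}$. The node $[\kappa,g\vee g']$ demands $\{[\kappa,g],[\kappa,g']\}$.
- (c) The node $[\kappa,0]$ demands $\emptyset$. So does $[(p,0,\rho),1]$ when $\rho\ne1$.
- (d) If $i\ge1$ and $g$ is a literal or 1, then $[\kappa,g]$ demands $\{[\kappa,g,0],[\kappa,g,1]\}$.
- (e) The node $[\kappa,g,\beta]$ demands $\{[\kappa_\beta,g|_\beta]\}$, where $g|_\beta$ is $g$ with the last input bit set to $\beta$. For every $w$, it also demands $\{\mathrm{exit}_w,[\kappa_\beta,e_{\beta,w}]\}$.

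The demands are acyclic, so a suitable order exists. Only those in (a) have more than two members. Replace each of these by a chain of binary demands, in which a new node stands for each suffix of the demanded set. Below, a chain node belongs to $S$ if its suffix meets $S$, and to $Z$ if its suffix is contained in $Z$.

*Part 1.* Let $\alpha$ satisfy $\varphi$. Let $S$ contain:

- the root;
- every $[\kappa,g]$ for which a prefix of $\alpha$ lies in $\kappa$ and satisfies $g$;
- every $[\kappa,g,\beta]$ for which, in addition, this prefix ends in $\beta$;
- every $\mathrm{exit}_w$ with $w\in\Gamma(u)$ for some prefix $u$ of $\alpha$.

Inspection of (a)–(e) shows that $S$ is closed. It contains $N^{O(1)}$ exits.

*Part 2.* Call $u$ *heavy* for $L\in\mathcal F$ if $\Pr_y[\mathrm{Ext}(\bar u,y)\in L]>1/(2q)$. By Theorem 4, fewer than $M^2$ strings are heavy for a given $L$. Let $\mathcal U$ consist of the empty string and all strings heavy for some member of $\mathcal F$. Then $|\mathcal U|\le H^3$, and
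$$\Gamma(u)\not\subseteq L\quad\text{for every }u\notin\mathcal U\text{ and every union }L\text{ of at most }q\text{ members of }\mathcal F.\tag{1}$$

At most $H^7$ primes divide a difference $\bar u-\bar u'$ for distinct $u,u'\in\mathcal U$. We can therefore fix $p$ so that each cell with prime $p$ contains at most one string of $\mathcal U$.

Let $Z$ contain the root. For cells $\kappa$ with prime $p$, put $[\kappa,g]$ in $Z$ if no string of $\mathcal U$ lying in $\kappa$ satisfies $g$. Put $[\kappa,g,\beta]$ in $Z$ whenever $[\kappa,g]\in Z$.

The root's demand for $p$ lies in $Z$ because $\varphi$ is unsatisfiable. An OR node in $Z$ has both children in $Z$. An AND node in $Z$ has a child in $Z$, since its cell contains at most one string of $\mathcal U$. Nodes covered by (c) and (d) demand subsets of $Z$. The node $[(p,0,1),1]$ is not in $Z$, because $\mathcal U$ contains the empty string.

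It remains to treat $[\kappa,g,\beta]\in Z$. If $[\kappa_\beta,g|_\beta]\in Z$, we are done. Otherwise the unique $u\in\mathcal U$ lying in $\kappa_\beta$ satisfies $g|_\beta$. Then $u\beta$ lies in $\kappa$ and satisfies $g$, so $u\beta\notin\mathcal U$. By (1), there is $w\in\Gamma(u\beta)\setminus L$. The string $u$ falsifies $e_{\beta,w}$, so $[\kappa_\beta,e_{\beta,w}]\in Z$. The demand in (e) for this $w$ is the one required. □

## 4 Hardness of Fitting Decision Lists

This section proves the following proposition.

**Proposition 7** *Fix $r,d\ge1$ and $0<\eta<1$. A deterministic polynomial-time algorithm maps $\varphi$ to a perfect $r$th power $Q$, with $N\le Q\le N^{O(1)}$, and an explicitly listed distribution $\mathcal D_0$ on labelled Boolean vectors of Hamming weight $O(1)$, such that:*

- *if $\varphi$ is satisfiable, some decision list with at most $Q^\eta$ tests, all on positive literals, has error at most $Q^{-1+\eta}$;*
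- *if $\varphi$ is unsatisfiable, every $h\in\mathcal P_d$ has error at least $Q^{-\eta}$.*

### 4.1 Signs of Polynomials with a Bounded Product

Write $\mathbf 1_I$ for the indicator vector of a set $I$.

**Lemma 8** *For all $d,C\ge1$ there is an integer $B$ with the following property. Let $f_1,\dots,f_d$ be polynomials of degree at most $d$ with $f_j(0)=1$ for all $j$, and suppose $|f_1\cdots f_d|\le C$ on $\{0,1\}^B$. Then some $i\in[B]$ has $f_j(\mathbf 1_{\{i\}})>0$ for all $j$.*

**Proof:** We begin with an interpolation bound. Let $J$ be a positive multiple of $2d^2$. Let $f$ be a univariate polynomial of degree at most $d$ with $|f|\le\mu$ at $J/d$ or more integers in $[1,J]$. Among these integers are $d+1$ at pairwise distance at least $J/(2d^2)$. By Lagrange interpolation, the absolute values of the coefficients of $y\mapsto f(Jy)$ sum to at most $c\mu$, where $c\ge1$ depends only on $d$. Hence
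$$|f(0)|\le c\mu,\qquad |f(1)-f(0)|\le c\mu/J.\tag{2}$$

Set $\mu_1=C(2c)^d$, and $\mu_j=1/(2c)$ for $j\ge2$. Choose $J>c\mu_1$.

Suppose the conclusion fails. If $B$ is large enough, the pigeonhole principle and Ramsey's theorem give a set $U$ of $J$ coordinates such that, after renumbering the polynomials:

- $f_1(\mathbf 1_{\{i\}})\le0$ for all $i\in U$;
- for each $j$ and each $I\subseteq U$, whether $|f_j(\mathbf 1_I)|\le\mu_j$ depends only on $|I|$.

Since $\mu_1\cdots\mu_d>C$, at every size $1,\dots,J$ some $j$ satisfies this last inequality. So a single $j$ satisfies it at $J/d$ or more sizes.

Let $f(y)$ be the average of $f_j(\mathbf 1_I)$ over the sets $I\subseteq U$ of size $y$. By symmetrization, $f$ is a polynomial of degree at most $d$, and (2) applies with $\mu=\mu_j$. If $j\ge2$, we get $1=f(0)\le1/2$. If $j=1$, we get $1\le f(0)-f(1)\le c\mu_1/J<1$. Both are impossible. □

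### 4.2 The Distribution

Choose constants in the following order:

- $D=d^2$, and $B$ from Lemma 8 with $C=3^{3D+1}$;
- $\Lambda=\lceil18D^2/\eta\rceil$;
- $t$, a multiple of $r$ with $t\ge3aD\Lambda/\eta$;
- $F=D(t+1)+1$ and $q=2^F$.

Let $M$ be the least power of two that is at least $N^{3a/\eta}$. Put
$$H=2^F(FM+1)^\Lambda,\qquad W=H^a,\qquad Q=M^t.$$
Since $F\le3Dt$, these choices give
$$N^{at}\le Q^{\eta/3},\qquad W^D=O(Q^{\eta/3}),\qquad M^{2DF/\Lambda}\le Q^{\eta/3}.\tag{3}$$

An *address* is a word over $[M]$ of length at most $t$. At each address $\nu$ of length less than $t$, place a copy of the system of Lemma 6. At each address of length $t$, place a lone root, called a *terminal*, which demands $\emptyset$.

Identify $\mathrm{exit}_w$ of copy $\nu$ with the root at $\nu w$, and give this node the address $\nu w$. The result is a demand system. Its root $o$ is the root at the empty address. Each node $v$ gets a *block* of $2B$ Boolean variables $x_{v,\beta,i}$, for $\beta\in\{0,1\}$ and $i\in[B]$.

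**Definition 9** A *description* consists of:

- a set $X$ of at most $D$ nodes, called decoys;
- for each $v\in X$, a demand $(v,A_v)$ and an arbitrary setting of the block of $v$;
- a bit $b$ and an index $i\in[B]$.

Let $Y=(\{o\}\cup\bigcup_{v\in X}A_v)\setminus X$. The described example has label $b$. Its decoy blocks are set as specified, $x_{v,b,i}=1$ for every $v\in Y$, and all other variables are 0.

Every example has Hamming weight at most $\omega=2BD+2D+1$.

A *frame* is a nonempty prefix-closed set of at most $F$ addresses. A set of nodes *lies in* a frame if all their addresses belong to it. A *growth step* picks a uniform address $\nu$ of length less than $t$ from the frame, picks a uniform $w\in[M]$, and adds $\nu w$ if it is absent. A *random frame* is the result of $F-1$ growth steps from the frame $\tau_0$ containing only the empty address.

To sample from $\mathcal D_0$, draw a random frame, and then a uniform description whose decoys lie in it. Each frame has at most $2B(FW4^B+1)^D=O(W^D)$ such descriptions. There are polynomially many frames, so $\mathcal D_0$ can be listed in polynomial time.

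### 4.3 The Case of a Satisfiable Formula

**Lemma 10** *If $\varphi$ is satisfiable, some list of $O(WN^{at})$ positive literals has error at most $2^FN^{at}/Q$ on $\mathcal D_0$.*

**Proof:** Take the closed set from Lemma 6, and let $E\subseteq[M]$ index its exits. Let $S$ be the union of its copies at all addresses in $E^{<t}$. Then $o\in S$ and $|S|\le tWN^{at}$. Moreover, $S$ meets every set demanded by one of its non-terminal nodes.

The list scans the blocks of $S$ in increasing order. It outputs $\beta$ at the first variable $x_{v,\beta,i}$ that equals 1.

Consider an example in which no terminal of $S$ is a decoy. Let $v$ be the first node of $S\cap(X\cup Y)$; this set is nonempty because it contains $o$. If $v\in X$, then $A_v\cap S$ contains an earlier node of $X\cup Y$, which is impossible. So $v\in Y$, all earlier blocks of $S$ are zero, and the list outputs $b$.

An error therefore requires the random frame to contain an address in $E^t$. For this, at least $t$ growth steps must choose $w\in E$. That has probability at most $2^F(N^a/M)^t$. □

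### 4.4 The Case of an Unsatisfiable Formula

Assume now that $\varphi$ is unsatisfiable. Set
$$\epsilon_0=(4qF)^{-F}M^{-2DF/\Lambda}.$$

**Lemma 11** *Let $\mathcal B$ be an upward-closed family of frames that contains a random frame with probability less than $\epsilon_0$. Then there is a nonempty family $\mathcal Z$ of sets of at most $D$ nodes, such that every $X\in\mathcal Z$ has these properties.*

1. *$X$ lies in a frame outside $\mathcal B$.*
2. *There are demands $(v,A_v)$, one for each $v\in X$, such that every subset of $X\cup\{o\}\cup\bigcup_{v\in X}A_v$ of size at most $D$ belongs to $\mathcal Z$.*

**Proof:** For a frame $\sigma$, let $\pi(\sigma)$ be the probability that $F-|\sigma|$ growth steps from $\sigma$ end in $\mathcal B$. Then $\pi(\tau_0)<\epsilon_0$, and $\pi(\sigma)=1$ for $\sigma\in\mathcal B$. Write $\sigma+\nu w$ for $\sigma\cup\{\nu w\}$.

Suppose $|\sigma|<F$ and $\nu\in\sigma$ has length less than $t$. Conditioning on the first growth step gives
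$$\sum_{w:\ \nu w\notin\sigma}\pi(\sigma+\nu w)\le FM\,\pi(\sigma).\tag{4}$$
Hence the set
$$L(\sigma,\nu)=\{w:\ \nu w\notin\sigma,\ \ \pi(\sigma+\nu w)>4qF\,\pi(\sigma)\}$$
has size at most $M/(4q)$.

*The game.* A position is a set $X$ of at most $D$ nodes, initially empty. In each round we choose a demand $(v,A_v)$ for every $v\in X$. An opponent then replaces $X$ by any subset of $X\cup\{o\}\cup\bigcup A_v$ of size at most $D$.

We give a strategy under which every position lies in a frame outside $\mathcal B$. The positions that occur in plays of this strategy then form the required family $\mathcal Z$.

*The strategy.* We maintain a current frame $\tau$. At the start of each round, it is the smallest frame in which $X$ lies. For each address of $\tau$ we record its most recent insertion time. The empty address is inserted first and is never removed.

When an address $\nu$ of length less than $t$ is inserted, we form a family $\mathcal F_\nu$. It consists of the sets $L(\sigma,\nu)$ for all frames $\sigma\ni\nu$ with $|\sigma|<F$ and $|\sigma\setminus\tau|\le\Lambda$, where $\tau$ is the frame just after the insertion. Each such $\sigma$ arises from a subframe of $\tau$ by at most $\Lambda$ insertions. So $|\mathcal F_\nu|\le2^F(FM+1)^\Lambda=H$.

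Lemma 6, applied to $\mathcal F_\nu$, gives a set $Z_\nu$ in copy $\nu$. We keep this set for as long as $\nu$ stays in $\tau$. Every non-terminal node of $X$ will belong to the set $Z_\nu$ of its address.

In a round, we treat the nodes $v\in X$ one at a time. For a terminal, we choose its empty demand. Otherwise let $\nu$ be the address of $v$. Let $L$ be the union of $L(\sigma,\nu)$ over the subframes $\sigma\ni\nu$ of the current frame that contain at most $\Lambda$ addresses inserted after $\nu$.

There are at most $q$ such subframes. Each of their sets $L(\sigma,\nu)$ belongs to $\mathcal F_\nu$, because the remaining addresses of $\sigma$ were present just after $\nu$ was inserted. Lemma 6 therefore gives a demand with
$$A_v\subseteq Z_\nu\cup\{\mathrm{exit}_w\}\quad\text{for some }w\notin L.$$
We choose this demand. If it contains the exit and $\nu w\notin\tau$, we insert $\nu w$.

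The exit is the root at $\nu w$, so it is a terminal or belongs to $Z_{\nu w}$. Likewise, $o$ belongs to the set kept for the empty address. Thus the condition on $X$ holds after any move of the opponent. After that move, we delete the addresses that are no longer needed.

A round starts with at most $Dt+1$ addresses and inserts at most $D$. So the current frame has fewer than $F$ addresses whenever a demand is being chosen. At all times it is covered by at most $2D$ paths from the empty address.

*The analysis.* Let $\sigma$ be a subframe of the current frame. Call $\nu w\in\sigma$ *late in $\sigma$* if more than $\Lambda$ addresses of $\sigma$ were inserted after $\nu$ and before $\nu w$. Let $\lambda(\sigma)$ count the late addresses.

Insertion times increase along each path from the empty address. The time intervals between consecutive addresses on a path are therefore disjoint. Each path thus has at most $F/\Lambda$ late addresses, and
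$$\lambda(\sigma)\le2DF/\Lambda.\tag{5}$$

We claim that every subframe $\sigma$ of the current frame always satisfies
$$\pi(\sigma)\le\pi(\tau_0)\,(4qF)^{|\sigma|-1}M^{\lambda(\sigma)}.\tag{6}$$
This holds initially, and deletions preserve it. When $\nu w$ is inserted, each new subframe has the form $\sigma+\nu w$, where $\sigma\ni\nu$ is an old subframe. Adding the newest address does not affect which older addresses are late. There are two cases.

- If $\nu w$ is not late in $\sigma+\nu w$, then $L(\sigma,\nu)\subseteq L$. Since $w\notin L$, we have $\pi(\sigma+\nu w)\le4qF\,\pi(\sigma)$.
- If $\nu w$ is late, then $\lambda$ increases by one, and (4) gives $\pi(\sigma+\nu w)\le FM\,\pi(\sigma)$.

This proves (6). By (5), (6) and the choice of $\epsilon_0$, the current frame always has $\pi(\tau)<1$. Hence it is never in $\mathcal B$. □

**Lemma 12** *Every $h\in\mathcal P_d$ has error $\Omega(\epsilon_0W^{-D})$ on $\mathcal D_0$.*

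**Proof:** Let $\mathcal B$ be the family of frames $\tau$ such that $h$ errs on some description whose decoys lie in $\tau$. This family is upward closed. If it contains a random frame with probability at least $\epsilon_0$, the lemma follows from the bound on the number of descriptions per frame. Suppose it does not, and take $\mathcal Z$ from Lemma 11.

The value of $h$ is determined by the signs of polynomials $P_1,\dots,P_d$ of degree at most $d$. After slightly shifting their constant terms, we may assume that none vanishes on the Boolean cube. Their product $P$ has degree at most $D$.

Among all $X\in\mathcal Z$ and all Boolean vectors $x^*$ supported on the blocks of $X$, choose a pair that maximizes $|P(x^*)|$. Take the demands for $X$ given by Lemma 11, and define $Y$ as in Definition 9. Then $|X\cup Y|\le3D+1$.

Let $x$ be any Boolean vector supported on the blocks of $X\cup Y$. Let $x_U$ denote $x$ with the blocks outside $U$ set to zero. Each monomial of $P$ involves at most $D$ blocks, so inclusion–exclusion gives
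$$P(x)=\sum_{\substack{T\subseteq X\cup Y\\|T|\le D}}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}P(x_U).$$
Every $U$ in this sum belongs to $\mathcal Z$. By maximality,
$$|P(x)|\le3^{3D+1}|P(x^*)|.\tag{7}$$

Put $b=1-h(x^*)$. For $z\in\{0,1\}^B$, obtain $x(z)$ from $x^*$ by setting $x_{v,b,i}=z_i$ for all $v\in Y$ and $i\in[B]$. By (7), the polynomials
$$f_j(z)=P_j(x(z))/P_j(x^*)$$
satisfy the hypotheses of Lemma 8. So for some $i$, every $P_j$ has the same sign at $x(\mathbf 1_{\{i\}})$ as at $x^*$.

It follows that $h(x(\mathbf 1_{\{i\}}))=h(x^*)\ne b$. But $x(\mathbf 1_{\{i\}})$ is an example with decoys $X$ and label $b$. This contradicts the fact that $X$ lies in a frame outside $\mathcal B$. □

**Proof:** (of Proposition 7) By (3), the list of Lemma 10 has length $O(Q^{2\eta/3})$ and error $O(Q^{-1+\eta/3})$. The lower bound of Lemma 12 is $\Omega(Q^{-2\eta/3})$. For large $N$ these give the stated bounds. □

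## 5 Hardness for Decision Trees and Bounds on Sample Size

### 5.1 Higher Rank and Tree Hypotheses

We reduce the number of variables by hashing them $r$ times, as in a count-min sketch [CM05]. We also hide each 1 among many clones, so that a polynomial-size tree rarely finds more than constantly many.

**Proof:** (of Theorem 3) Put $\eta=\delta/(3r^2)$ and $d'=\lceil(2d+2)/\eta\rceil$. Apply Proposition 7 with $r$, $d'$ and $\eta$. Let the constant $\omega$ bound the Hamming weight of its examples. Set $m=Q^{1/r}$ and $R=\lceil Q^\eta\rceil$.

The reduction chooses independent uniformly random maps $\chi_1,\dots,\chi_r$ from the variables of $\mathcal D_0$ to $[m]$. Each *bucket* $(j,u)\in[r]\times[m]$ gets $R$ new variables, called its clones. Thus
$$n=rmR=\Theta(Q^{1/r+\eta}).$$

To sample from $\mathcal D$, draw $(x,b)$ from $\mathcal D_0$, and independently select a uniform clone in each bucket. The selected clone of $(j,u)$ is 1 if $x_z=1$ for some variable $z$ with $\chi_j(z)=u$. All other new variables are 0, and the label is $b$. At most $r\omega$ selections affect an example, so $\mathcal D$ can be listed in polynomial time.

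*Satisfiable case.* Let the list of Proposition 7 test $z_1,\dots,z_k$, with outputs $b_1,\dots,b_k$ and default $b_{k+1}$. Our tree makes $r$ passes. In pass $j$, it scans all clones of the buckets
$$(j,\chi_j(z_1)),\ (j,\chi_j(z_2)),\ \dots,\ (j,\chi_j(z_k))$$
until it finds a 1. Let $i_j$ be the list position at which it stops, or $k+1$ if it finds none. The tree outputs $b_i$ for $i=\max_j i_j$. It has rank at most $r$ and size at most $(kR+1)^r=O(Q^{2r\eta})$.

Fix $x$, and let $i^*$ be the position at which the original list stops. Then $i_j\le i^*$ for every $j$. Strict inequality requires a list variable with value 0 to collide under $\chi_j$ with a variable of value 1. This has probability at most $k\omega/m$, independently for each $j$. The tree agrees with the list unless it happens for every $j$.

The expected error of the tree is therefore at most
$$Q^{-1+\eta}+(k\omega/m)^r=O(Q^{-1+r\eta}).$$
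By Markov's inequality, the error is $O(Q^{-1+r\eta})$ with probability at least $9/10$. Since $2r\eta<\delta/r$, for large $N$ the size is at most $n^\delta$ and the error is at most $n^{-r+\delta}$.

*Unsatisfiable case.* Say that $x$ has a *collision* if two of its variables of value 1 collide under some $\chi_j$. With probability at least $9/10$ over the maps, examples with a collision have $\mathcal D_0$-measure at most $10r\omega^2/m$. Fix such maps, and let $h\in\mathcal H_d$.

We may assume that no tree in $h$ repeats a query along a path. Cut each tree immediately after the $d'$th answer of 1 on any path, and label the new leaves arbitrarily. A given cut is reached with probability at most $R^{-d'}$, since $d'$ specified clones must all be selected. As $n\le Q^2$, the cuts change $h$ on a set of measure at most $d\,n^dR^{-d'}\le1/Q$.

Every path in a cut tree has at most $d'$ answers of 1. By induction on this number, the tree has rank at most $d'$, so it is a PTF of degree $d'$. The modified hypothesis therefore belongs to $\mathcal P_{d'}$.

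Fix the selection of clones so that the error of this hypothesis does not increase. Substitute $\sum_{z:\chi_j(z)=u}x_z$ for the selected clone of each bucket $(j,u)$, and 0 for every other clone. The result is a hypothesis in $\mathcal P_{d'}$ on the original variables. It makes the same prediction whenever there is no collision. By Proposition 7, the error of $h$ on $\mathcal D$ is at least
$$Q^{-\eta}-1/Q-10r\omega^2/m\ \ge\ Q^{-\eta}/2\ \ge\ n^{-\delta}.\qquad\square$$

### 5.2 From Small Noise to Few Examples

**Proof:** (of Theorem 1) Suppose a learner as in the theorem uses $O((s/\epsilon)^cn^{r-\gamma})$ examples. Apply Theorem 3 with $\delta=\min\{1/4,\ \gamma/(2c+2)\}$. Run the learner, for its allotted time, on examples from $\mathcal D$ with $s=\lfloor n^\delta\rfloor$ and $\epsilon=n^{-\delta}/4$. Accept $\varphi$ if the output is a hypothesis in $\mathcal H_d$ with error less than $n^{-\delta}$ on $\mathcal D$. This can be checked in polynomial time.

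An unsatisfiable formula is accepted with probability at most $1/10$.

Suppose $\varphi$ is satisfiable and the reduction succeeds. Obtain $\mathcal D'$ from $\mathcal D$ by relabelling every example according to the tree of Theorem 3. The learner's samples from $\mathcal D$ and from $\mathcal D'$ are at statistical distance
$$O(n^{2c\delta+r-\gamma}\cdot n^{-r+\delta})=o(1).$$
The distribution $\mathcal D'$ is a legitimate noise-free input. So with probability at least $2/3-o(1)$, the learner returns a hypothesis whose error on $\mathcal D$ is at most $n^{-\delta}/4+n^{-r+\delta}<n^{-\delta}$.

Satisfiable formulae are thus accepted with probability greater than $1/2$. Hence NP ⊆ BPP, which implies NP = RP. □

**Proof:** (of Corollary 2) The PAC bound for lists is Theorem 1 with $r=1$. A list of length $k$ is a halfspace with at most $k$ nonzero weights, which gives the bound for halfspaces. An online learner with mistake bound $K$ yields a PAC learner that uses $O(K\log K/\epsilon)$ examples and outputs one of the online learner's hypotheses [Ang88]. This gives the mistake bounds. □

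### 5.3 Discussion

The exponent $r$ in Theorem 1 cannot be raised, by [EH89]. Three restrictions remain.

- The hard instances have inverse-polynomial accuracy. We prove nothing for learners that work only at constant $\epsilon$.
- The parameter $d$ is constant, so the growing degrees used in [KS06] are not covered.
- Our examples have constant Hamming weight, so a polynomial-size DNF can represent any function on them. The construction therefore says nothing about DNF hypotheses, and it does not settle Blum's question for unrestricted hypotheses.

## References

[ABFKP05] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi. New results on hardness of proper learning and beyond. Manuscript, 2005.

[ABMP01] M. Alekhnovich, S. Buss, S. Moran, T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic*, 2001.

[ABSS97] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

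[AD08] A. Atserias, V. Dalmau. A combinatorial characterization of resolution width. *JCSS*, 2008.

[AK98] E. Amaldi, V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 1998.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

[Bei94] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.

[BGS18] A. Bhattacharyya, S. Ghoshal, R. Saket. Hardness of learning noisy halfspaces using polynomial thresholds. *COLT*, 2018.

[BKST25] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. *FOCS*, 2025.

[Blu90] A. Blum. Learning Boolean functions in an infinite attribute space. *STOC*, 1990.

[Blu92] A. Blum. Rank-r decision trees are a subclass of r-decision lists. *Information Processing Letters*, 1992.

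[CM05] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.

[DGR99] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Computing*, 1999.

[DH94] A. Dhagat, L. Hellerstein. PAC learning with irrelevant attributes. *FOCS*, 1994.

[DLS13] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

[EH89] A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. *Information and Computation*, 1989.

[GLRZ26] V. Guruswami, B. Lin, X. Ren, X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.

[GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.

[HJLT96] T. Hancock, T. Jiang, M. Li, J. Tromp. Lower bounds on learning decision lists and trees. *Information and Computation*, 1996.

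[KL93] M. Kearns, M. Li. Learning in the presence of malicious errors. *SIAM J. Computing*, 1993.

[KS06] A. Klivans, R. Servedio. Toward attribute efficient learning of decision lists and parities. *JMLR*, 2006.

[KST24a] C. Koch, C. Strassle, L.-Y. Tan. Superconstant inapproximability of decision tree learning. arXiv:2407.01402.

[KST24b] C. Koch, C. Strassle, L.-Y. Tan. Fast decision tree learning solves hard coding-theoretic problems. arXiv:2409.13096.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[Mar13] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *JCSS*, 2013.

[Ser00] R. Servedio. Computational sample complexity and attribute-efficient learning. *JCSS*, 2000.

[STT12] R. Servedio, L.-Y. Tan, J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.

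[Uma99] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.
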